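\documentclass{amsart}
\usepackage{amssymb}

\title[Concentration and Non-Analyticity of Magnetization]{Non-Asymptotic Concentration and Non-Analyticity of Magnetization in Amenable Ising Ferromagnets at Low Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Z}{\mathbb Z}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\begin{document}

\begin{abstract}
We consider Ising ferromagnets with transitive, summable couplings whose zero-field susceptibility in the plus phase is at most $1/200$. We show that the derivatives of the infinite-volume magnetization control its concentration in every finite volume with plus boundary condition. Consequently, if the couplings are amenable, the magnetization has no analytic continuation through zero field, in contrast with the Curie-Weiss model. At low temperatures, this extends Isakov's theorem to every amenable transitive graph of superlinear growth, to every irreducible, summable, translation invariant ferromagnet on $\Z^d$, $d\ge2$, and to Dyson chains with exponent in $(1,2)$. For nearest-neighbor couplings on a transitive graph of superlinear growth at low temperatures, a continuation exists if and only if the graph is nonamenable, and the growth of the Taylor coefficients is determined by the isoperimetry of the graph.
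\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Ising ferromagnet is the basic model of a first order phase transition, see Chapter 3 of~\cite{FV}. Let $V$ be a countably infinite set, and let $J_{xy}=J_{yx}\ge0$, with $J_{xx}=0$, be couplings on $V$. Throughout, $J$ is preserved by a transitive group of permutations of $V$, and $|J|:=\sum_yJ_{xy}<\infty$. For a finite nonempty $\La\subset V$, the model with plus boundary condition is the probability measure
\begin{align*}
\pi^\La_h(\sigma)\propto\exp\Big[\beta\sum_{\{x,y\}\cap\La\ne\emptyset}J_{xy}\sigma_x\sigma_y+h\sum_{x\in\La}\sigma_x\Big],\quad \sigma\in\{-1,1\}^\La,
\end{align*}
where $\sigma_y=1$ for $y\notin\La$, $\beta>0$ is the inverse temperature, and $h$ is the external field. The \emph{magnetization} in $\La$ is $m^\La(\sigma):=|\La|^{-1}\sum_{x\in\La}\sigma_x$. Its infinite-volume counterpart is $m(h):=\lim_{\La\uparrow V}\pi_h^\La(\sigma_x)$, which does not depend on $x$.

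In the Curie-Weiss model at $\beta>1$, the role of $m(h)$ is played by the largest root $m_0$ of $m=\tanh(\beta m+h)$. The study of concentration at subcritical temperatures in~\cite{Lu}, which builds on~\cite{Chatterjee,BR}, starts from the inequality $\beta(1-m_0^2)<1$. This inequality persists at $h=0$, so it also shows that $m_0$ continues analytically to negative fields, as a metastable branch. It is natural to ask which ferromagnets have such a branch, and whether its link with concentration is a general one.

For short-range models, it was predicted in~\cite{Andreev,Fisher,Langer} that large droplets destroy the continuation. This was proved in~\cite{Isakov} for the nearest-neighbor model on $\Z^d$, $d\geq2$, at low temperatures. It was extended, again at low temperatures, to finite-range models with two ground states in~\cite{FP1}, and to a finite-range Kac model in~\cite{FP2}. These proofs isolate the large contours in the $k$-th derivative. They then use the power-law isoperimetry of $\Z^d$ to show that these outweigh the smaller contours, whose contributions have unknown signs. We know of no such result for pair interactions of infinite range, or for graphs of superpolynomial growth.

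Several related facts are known. Amenability excludes a Gibbs state magnetized against the field~\cite{LR,JS}, and phase coexistence on $\Z^d$ excludes Gaussian concentration~\cite{CMRU}. Droplets have also been used to exclude differential equations for the low-temperature series~\cite{LT}. None of these facts prevents the single function $m$ from being analytic through cancellations. In percolation there are no cancellations, and the singularity follows directly from the tail of the cluster size~\cite{KS}.

In this paper, we rule out the cancellations by an argument that uses no geometry. When the susceptibility is small, bounds on the derivatives of $m$ alone imply concentration of $m^\La$ for every $\La$. In particular, an analytic continuation implies Gaussian concentration, which is impossible for amenable couplings. The smallness condition confines the results to low temperatures, and we make no claim near the critical point.

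Sec.~\ref{sec:results} introduces the relevant quantities and states the results. Sec.~\ref{sec:concentration} proves the concentration inequality and the absence of continuation. Sec.~\ref{sec:low} contains the low-temperature estimates.

\section{Analytic Continuation of Magnetization}
\label{sec:results}

\subsection{Density of minus spins}
Write $J(S,T):=\sum_{x\in S,y\in T}J_{xy}$ and $|\pa S|:=J(S,V\setminus S)$. With $t:=-2h$, the set $A$ of minus spins has the law
\begin{align*}
P_{\La,t}(A)=W(A)/Z_\La(t),\quad W(A):=e^{t|A|-2\beta|\pa A|},\quad A\subset\La .
\end{align*}
We use the following classical facts, see~\cite{FV,GHS,LY}. For $t\le0$, the set $A$ is stochastically increasing in $\La$ and in $t$ (FKG), and $P_{\La,t}(x\in A)\le\frac12$ (Griffiths). Thus $P_{\La,t}$ is defined for infinite $\La$ as an increasing limit. For $t\le0$, the covariances of the spins are nonnegative, and they increase with $\La$ and $t$ (GHS). Finally, for finite $\La$, the polynomial $\sum_{A\subset\La}e^{-2\beta|\pa A|}\prod_{y\in A}z_y$ does not vanish when all $|z_y|<1$ (Lee-Yang).

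For any $\La\subset V$ and $x\in V$, define
\begin{align*}
n_{\La,x}(t):=P_{\La,t}(x\in A),\quad \psi_{\La,x}(t):=-\log(1-n_{\La,x}(t)),
\end{align*}
and let $n(t):=n_{V,x}(t)=\frac12(1-m(-t/2))$. For finite $\La$, we have $\psi_{\La,x}=\log(Z_\La/Z_{\La\setminus x})$. The Lee-Yang polynomial is affine in $z_x$, so $|Z_\La/Z_{\La\setminus x}-1|\le e^{\operatorname{Re}t}$ when $\operatorname{Re}t<0$. Together with Vitali's theorem, this shows that all the $\psi_{\La,x}$ and $n_{\La,x}$, with $\La$ finite or not, are analytic in $\{\operatorname{Re}t<0\}$. They are bounded on its compact subsets, uniformly in $\La$ and $x$.

For finite $\La$, the derivative $n'_{\La,x}$ equals $\sum_y\operatorname{Cov}(1_{x\in A},1_{y\in A})$. By GHS, the \emph{susceptibility}
\begin{align*}
\chi:=\lim_{h\downarrow0}m'(h)\in[0,\infty]
\end{align*}
exists, and for all $\La$, $x$ and $t<0$,
\begin{align}
\label{eqn:ghs}
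0\le n'_{\La,x}(t)\le\chi/4,\quad 0\le\psi'_{\La,x}(t)\le\chi/2 .
\end{align}
By successive conditioning, for a finite set $S=\{x_1,\dots,x_l\}$,
\begin{align}
\label{eqn:chain}
P_{\La,t}(A\cap S=\emptyset)=\exp\Big[-\sum_{i=1}^l\psi_{\La\setminus\{x_1,\dots,x_{i-1}\},x_i}(t)\Big].
\end{align}

\subsection{Centered and Scaled Magnetization}
Concentration will be stated for
\begin{align*}
\eta^\La:=|\La|^{1/2}\big[m^\La-\pi_h^\La(m^\La)\big].
\end{align*}
The growth of the Taylor coefficients of $m$ is measured, for $k\ge2$ and $h>0$, by
\begin{align*}
\la_k(h):=\max\Big\{1,\ \max_{2\le j\le k}\Big|\frac{m^{(j)}(h)}{j!}\Big|^{\frac1{j-1}}\Big\},\quad \la_k(0):=\liminf_{h\downarrow0}\la_k(h).
\end{align*}
We say that $m$ \emph{continues analytically through zero} if some function analytic in a complex neighborhood of $0$ agrees with $m$ at all small $h>0$. In that case, Cauchy's estimate gives $\sup_k\la_k(0)<\infty$.

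\subsection{Amenability}
The couplings are \emph{amenable} if $\inf_\La|\pa\La|/|\La|=0$, where $\La$ ranges over finite nonempty sets. A graph is amenable if its nearest-neighbor couplings, equal to $1$ on edges and $0$ elsewhere, are. Define also
\begin{align*}
\Theta(s):=\sup_\La|\La|\,e^{-|\pa\La|/s},\quad s>0.
\end{align*}
This is a smoothed version of the largest volume that a boundary of size $s$ can enclose. All graphs below are connected and locally finite. A graph has \emph{superlinear growth} if the volume of its balls of radius $R$ is not $O(R)$.

\subsection{Concentration and Non-Analyticity Theorems}

\begin{thm}
\label{thm:concentration}
Suppose $\chi\le1/200$. Then for every $h\ge0$, every finite nonempty $\La\subset V$ and every even $k\ge2$,
\begin{align*}
\big[\pi_h^\La(|\eta^\La|^k)\big]^{1/k}\le180\sqrt{k\,\la_k(h)} .
\end{align*}
\end{thm}

\begin{thm}
\label{thm:main}
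Suppose $\chi\le1/200$. Then for every even $k\ge2$,
\begin{align}
\label{eqn:lower}
\la_k(0)\ge\frac{10^{-6}}k\,\Theta\Big(\frac k{4\beta}\Big).
\end{align}
If moreover $J$ is amenable, then $m$ does not continue analytically through zero.
\end{thm}

\begin{thm}
\label{thm:low}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $V$ is the vertex set of a graph $G$ of superlinear growth, $J$ is positive on the edges of $G$, and $J$ is preserved by a transitive group of automorphisms of $G$.
\item[(ii)] $V=\Z$, $J$ is translation invariant, and $J_{xy}\ge c|x-y|^{-\alpha}$ for all $x\neq y$, with some $c>0$ and $1<\alpha<2$.
\end{enumerate}
Then $\chi\to0$ as $\beta\to\infty$. In case (ii), and in case (i) with $G$ amenable, there is $\beta_0<\infty$ such that for every $\beta\ge\beta_0$, $m$ does not continue analytically through zero.
\end{thm}

Case (i) includes every summable, translation invariant $J$ on $\Z^d$, $d\ge2$, that is irreducible, meaning that its support generates $\Z^d$. No rate of decay is required. Superlinear growth cannot be dropped, as the nearest-neighbor chain shows.

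\begin{thm}
\label{thm:graph}
Let $J$ be the nearest-neighbor couplings of a transitive graph $G$ of superlinear growth. There is $\beta_0<\infty$ such that the following holds for $\beta\ge\beta_0$. All derivatives of $m$ have finite limits as $h\downarrow0$, and for every even $k\ge2$,
\begin{align}
\label{eqn:two}
\frac{10^{-6}}k\,\Theta\Big(\frac k{4\beta}\Big)\le\la_k(0)\le2+\frac{44}k\,\Theta\Big(\frac k\beta\Big).
\end{align}
Moreover, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $G$ is nonamenable.
\item[(b)] $m$ continues analytically through zero.
\item[(c)] There is $c>0$ with $\pi_0^\La(|\eta^\La|\ge s)\le2e^{-cs^2}$ for all finite nonempty $\La$ and all $s\ge0$.
\end{enumerate}
\end{thm}

For example, if $G$ has polynomial growth of degree $d\ge2$, then $\Theta(s)\asymp s^{d/(d-1)}$ as $s\to\infty$. Hence $\la_k(0)\asymp k^{1/(d-1)}$, which is the order found in~\cite{Isakov} for $\Z^d$. On the lamplighter group $\Z_2\wr\Z$, we have $\Theta(s)\asymp s\log s$, so that $\la_k(0)\asymp\log k$. For $J_{xy}=|x-y|^{-d-a}$ on $\Z^d$, with $d\ge1$, $0<a<1$ and $\beta$ large, taking cubes in \eqref{eqn:lower} gives $\la_k(0)\ge ck^{a/(d-a)}$.

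The upper bound in \eqref{eqn:two}, and with it the implication from (a) to (b), is a low-temperature estimate of a familiar kind. The essential step is Theorem~\ref{thm:concentration}, to which we now turn.

\section{Non-Asymptotic Concentration Inequality for the Plus Phase}
\label{sec:concentration}

We will write $n$ as a sum of functions that are close to exponentials, and each $n_{\La,x}$ as the same sum with weights in $[0,1]$. The first lemma says that the Taylor coefficients of such functions are positive on average, so that they cannot cancel in the sum. Its proof uses the smoothing technique of signed Poisson approximation, see e.g.~\cite{Cek}. The use of a real saddle point to obtain the sign of a coefficient goes back, in this problem, to~\cite{Isakov}.

\begin{lem}
\label{lem:positive}
Let $M>0$ and $g(z)=M\big(z+\sum_{j=1}^kb_jz^j\big)$, where the $b_j$ are real and $\sum_jj^2|b_j|\le1/50$. Write $e^{g(z)}=\sum_{j\ge0}e_jz^j$. Then
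\begin{align*}
\sum_{j=1}^kj^2|e_j|\le2\sum_{j=1}^kj^2e_j .
\end{align*}
\end{lem}

\begin{proof}
Let $|f|_1$ be the sum of the absolute values of the coefficients of a power series $f$. This norm is submultiplicative. Let $p_\nu(z):=e^{\nu(z-1)}$, the generating function of a Poisson variable $X$ with mean $\nu$. Then
\begin{align}
\label{eqn:poisson}
|(z-1)p_\nu|_1=E|X-\nu|/\nu\le\nu^{-1/2}.
\end{align}
In particular, every coefficient of $p_\nu$ is at most $\nu^{-1/2}$.

Put $\mu:=g'(1)\ge49M/50$ and $\nu:=\mu/2$. The polynomial $(z^j-1-j(z-1))/(z-1)^2$ has norm $\binom j2$. Hence
\begin{align*}
g(z)-g(1)=\mu(z-1)+(z-1)^2H(z),\quad |H|_1\le M/100\le\nu/49 .
\end{align*}
Since $p_\nu=(p_{\nu/2l})^{2l}$, \eqref{eqn:poisson} gives $|(z-1)^{2l}p_\nu|_1\le(2l/\nu)^l$. Expanding $e^{(z-1)^2H}$ and using $l^l\le e^ll!$, we obtain
\begin{align}
\label{eqn:approx}
e^{g-g(1)}=p_\mu+p_\nu R,\quad |R|_1=\Big|\sum_{l\ge1}\frac{H^l(z-1)^{2l}p_\nu}{l!}\Big|_1\le\sum_{l\ge1}\Big(\frac{2e}{49}\Big)^l\le\frac18 .
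\end{align}

Next, we show that $e_j>0$ for $0\le j<\mu$. We have $e_0=1$. For $j\ge1$, choose $s\in(0,1)$ with $sg'(s)=j$. The polynomial $g(sz)$ satisfies the hypothesis with $Ms$ in place of $M$, and its derivative at $1$ is $j$. Applying \eqref{eqn:approx} to it, together with Stirling's bound, gives
\begin{align*}
s^je_je^{-g(s)}\ge\frac{e^{-j}j^j}{j!}-\frac18\sqrt{\frac2j}\ge\Big(\frac1e-\frac{\sqrt2}8\Big)\frac1{\sqrt j}>0 .
\end{align*}

Let $T_lf$ be the sum of the coefficients of $f$ of degree at most $l$, and $S_lf$ the sum of their absolute values. We claim that $S_le^g\le\frac53T_le^g$ for every integer $l\ge0$. For $l<\mu$, this follows from the positivity just shown. For $l\ge\mu$, we have $T_lp_\mu\ge T_lp_l\ge\frac12$, since a Poisson variable with integer mean $l$ has median $l$. The claim then follows from \eqref{eqn:approx}, because $(\frac12+\frac18)/(\frac12-\frac18)=\frac53$.

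Consequently, for a real polynomial $v$ with $|v|_1\le1/20$,
\begin{align*}
S_l\big((1+v)e^g\big)\le\tfrac74T_le^g,\quad T_l\big((1+v)e^g\big)\ge\tfrac{11}{12}T_le^g,
\end{align*}
and so $S_l((1+v)e^g)\le2T_l((1+v)e^g)$. Finally,
\begin{align*}
\sum_jj^2e_jz^j=\big[z(zg')'+(zg')^2\big]e^g=Mz(1+v_1)e^g+M^2z^2(1+v_2)e^g,
\end{align*}
with $|v_1|_1\le1/50$ and $|v_2|_1\le(51/50)^2-1\le1/20$. Apply the last inequality with $l=k-1$ to the first term and, if $k\ge2$, with $l=k-2$ to the second.
\end{proof}

Independently of $A$, let $\omega$ be a random graph on $V$ that contains each bond $\{x,y\}$ independently with probability $1-e^{-4\beta J_{xy}}$. The components of $\omega$ restricted to $A$ will be called \emph{droplets}. They are the polymers of the Mayer expansion of the lattice gas, cf.~\cite{GK}. Let $C_S$ be the union of the droplets that meet $S$, and $C_x:=C_{\{x\}}$. For disjoint finite sets $K$ and $A'$,
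\begin{align}
\label{eqn:factor}
W(K\cup A')=W(K)W(A')e^{4\beta J(K,A')},
\end{align}
and $e^{-4\beta J(K,A')}$ is the probability that no bond of $\omega$ joins $K$ to $A'$.

\begin{lem}
\label{lem:droplet}
For finite $\La$ and $S$, and $K\subset\La$,
\begin{align}
\label{eqn:droplet}
P_{\La,t}(C_S=K)=c(S,K)\,e^{t|K|}\,P_{\La,t}\big(A\cap(S\cup K)=\emptyset\big),
\end{align}
where $c(S,K)\ge0$ depends on neither $t$ nor $\La$. Given $C_S=K$, the set $A\setminus K$ has the law $P_{\La\setminus(S\cup K),t}$. If $\chi\le1/200$ and $t<0$, then for infinite $\La$ all droplets are almost surely finite, and \eqref{eqn:droplet} still holds.
\end{lem}

\begin{proof}
The event $C_S=K$ means that $A=K\cup A'$ with $A'\subset\La\setminus(S\cup K)$, that no bond joins $K$ to $A'$, and that every component of $\omega$ restricted to $K$ meets $S$. Let $c(S,K)$ be $e^{-2\beta|\pa K|}$ times the probability of the last event. The statements for finite $\La$ then follow from \eqref{eqn:factor}.

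Suppose $\chi\le1/200$. For finite $\La$ and $K\ni x$, \eqref{eqn:ghs}, \eqref{eqn:chain} and \eqref{eqn:droplet} give $P_{\La,t}(C_x=K)\le e^{t|K|/2}P_{\La,0}(C_x=K)$. Hence $P_{\La,t}(|C_x|\ge l)\le e^{tl/2}$. Now let finite volumes increase to an infinite $\La$, with the same $\omega$ and with the sets $A$ coupled so that they increase. The droplets of $x$ increase to the limiting droplet. By the tail bound, that droplet is finite, so the sequence is eventually constant. Thus \eqref{eqn:droplet} passes to the limit.
\end{proof}

The next lemma turns the inequality $n_{\La,x}\le n$ into an identity that can be differentiated. It rests on exchanging a cluster between two independent copies, an idea used in~\cite{vdB,Sheffield}.

\begin{lem}
\label{lem:domination}
Suppose $\chi\le1/200$, and let $x\in\La\subset V$. There are countably many constants $c_i\ge0$, $\gamma_i\in[0,1]$, integers $N_i\ge1$, and functions
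\begin{align*}
w_i(t)=c_i\exp[N_it-\Psi_i(t)],
\end{align*}
where $\Psi_i$ is a sum of at most $2N_i$ functions of the form $\psi_{\La',y}$, such that
\begin{align}
\label{eqn:domination}
n(t)=\sum_iw_i(t),\quad n_{\La,x}(t)=\sum_i\gamma_iw_i(t),\quad t<0 .
\end{align}
Both series converge absolutely and uniformly in a complex neighborhood of each $t_0<0$.
\end{lem}

\begin{proof}
Let $\Omega\ni x$ be finite. Let $A\sim P_{\Omega,t}$, $B\sim P_{\La\cap\Omega,t}$ and $\omega$ be independent. Let $D$ be the $\omega$-component of $x$ in $A\setminus B$, and $D^*$ the one in $B\setminus A$. Each is taken to be empty if $x$ is not in the set concerned.

Fix $F$ with $x\in F\subset\La\cap\Omega$, and let $q(F)$ be the probability that $\omega$ is connected on $F$. On $\{D=F\}$, we have $A=F\cup A'$ and $B=B'$, with $A'\subset\Omega\setminus F$ and $B'\subset(\La\cap\Omega)\setminus F$. Moreover, no bond joins $F$ to $A'\setminus B'$. By \eqref{eqn:factor},
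\begin{align*}
P(D=F)=\frac{q(F)W(F)}{Z_\Omega Z_{\La\cap\Omega}}\sum_{A',B'}W(A')W(B')e^{4\beta J(F,A'\cap B')}.
\end{align*}
The same computation with $A=A'$ and $B=F\cup B'$ gives the same expression for $P(D^*=F)$. Summing over $F$ yields $P(x\in B\setminus A)=P(x\in A\setminus B,\ D\subset\La)$. After adding $P(x\in A\cap B)$, this becomes
\begin{align}
\label{eqn:swap}
P(x\in B)=P(x\in A,\ D\subset\La).
\end{align}
As $\Omega\uparrow V$, the droplet of $x$ in $A$ stabilizes, as in the proof of Lemma~\ref{lem:droplet}. So does its intersection with $B$, and therefore so does $D$. Hence \eqref{eqn:swap} holds for $\Omega=V$, which we now assume.

Let $K$ be the droplet of $x$ in $A$. Define the droplets of $B$ with an independent copy of $\omega$, and let $K'$ be the union of those that meet $K$. Let $i$ range over the possible values of $(K,K')$ with $x\in K$, and put
\begin{align*}
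w_i(t):=P_{V,t}(C_x=K)\,P_{\La,t}(C_K=K'),\quad N_i:=|K|+|K'|.
\end{align*}
These functions sum to $n(t)$. By \eqref{eqn:chain} and \eqref{eqn:droplet}, they have the stated form, since $|K|+|K\cup K'|\le2N_i$.

Given $(K,K')$, the set $D$ is the $\omega$-component of $x$ in $K\setminus K'$. The bonds inside $K$ have their original law, conditioned on connecting $K$. Thus the conditional probability $\gamma_i$ of $\{D\subset\La\}$ does not depend on $t$, and \eqref{eqn:swap} gives the second identity in \eqref{eqn:domination}.

By \eqref{eqn:ghs}, $w_i(t_0)\le e^{N_it_0/4}w_i(t_0/2)$. For complex $t$ near $t_0$, the uniform bounds on the $\psi_{\La',y}$ give $|w_i(t)|\le w_i(t_0)e^{CN_i|t-t_0|}$, with $C=C(t_0)$. Hence $|w_i(t)|\le w_i(t_0/2)$ in a neighborhood of $t_0$ that does not depend on $i$. This bound is summable.
\end{proof}

Lemma~\ref{lem:positive} applies to the $w_i$ as long as the functions $n_{\La,x}$ have small coefficients. By Lemma~\ref{lem:domination}, it then improves the bound on those same coefficients. To make this precise, fix $h>0$ and $k\ge2$, and let $t_0=-2h$. For $f$ analytic at $t_0$ and $\rho\geq0$, write
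\begin{align*}
f_j:=\frac{f^{(j)}(t_0)}{j!},\quad \|f\|_\rho:=\sum_{j=1}^kj^2\rho^{j-1}|f_j| .
\end{align*}

\begin{pro}
\label{pro:bootstrap}
Suppose $\chi\le1/200$, and let $r:=1/(2000\la_k(h))$. Then $\|\psi_{\La,x}\|_r\le1/100$ for all $x\in\La\subset V$.
\end{pro}

\begin{proof}
We have $|n_j|=2^{-j-1}|m^{(j)}(h)|/j!$ and $j^22^{-j-1}\le9/16$. Therefore
\begin{align*}
\|n\|_r\le\frac1{800}+\frac9{16}\sum_{j\ge2}2000^{1-j}\le\frac1{600}.
\end{align*}
For $0\le\rho\le r$, let $a(\rho):=\sup_{\La,x}\|n_{\La,x}\|_\rho$. This is a supremum of polynomials of degree less than $k$ with uniformly bounded coefficients, so it is continuous. By \eqref{eqn:ghs}, $a(0)\le1/800$.

Suppose that $\rho>0$ and $a(\rho)\le1/250$. We have $\psi_{\La,x}-\psi_{\La,x}(t_0)=\sum_{l\ge1}u^l/l$, where
\begin{align*}
u:=\frac{n_{\La,x}-n_{\La,x}(t_0)}{1-n_{\La,x}(t_0)},\quad \|u\|_\rho\le\frac1{125}.
\end{align*}
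Since $\rho\le1$ and $j_1+\dots+j_l\le lj_1\cdots j_l$ for positive integers, $\|u^l\|_\rho\le l^2\|u\|_\rho^l$. Hence, for all $\La$ and $x$,
\begin{align}
\label{eqn:psi}
\|\psi_{\La,x}\|_\rho\le\sum_{l\ge1}l\,125^{-l}\le\frac1{100}.
\end{align}

Now consider a function $w_i$ from Lemma~\ref{lem:domination}. By \eqref{eqn:psi}, the Taylor polynomial of degree $k$ of $z\mapsto N_i\rho z-\Psi_i(t_0+\rho z)+\Psi_i(t_0)$ satisfies the hypothesis of Lemma~\ref{lem:positive}, with $M=N_i\rho$. The truncation does not affect the coefficients of the exponential up to degree $k$. Thus $\|w_i\|_\rho\le2\sum_{j=1}^kj^2\rho^{j-1}(w_i)_j$. The right hand side is linear in $w_i$, so \eqref{eqn:domination} gives
\begin{align*}
\|n_{\La,x}\|_\rho\le\sum_i\|w_i\|_\rho\le2\sum_{j=1}^kj^2\rho^{j-1}n_j\le2\|n\|_r\le\frac1{300}.
\end{align*}
We have shown that $a(\rho)\le1/250$ implies $a(\rho)\le1/300$. By continuity, $a(r)\le1/300$, and so \eqref{eqn:psi} holds with $\rho=r$.
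\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concentration}]
The left hand side is continuous in $h$, so it suffices to consider $h>0$. Let $r$ be as in Proposition~\ref{pro:bootstrap}, let $f:=\log Z_\La$, and let $Y:=|A|-E|A|$ under $P_{\La,t_0}$. By \eqref{eqn:chain} with $S=\La$, $f$ is a sum of $|\La|$ functions $\psi_{\La',y}$. Hence $\|f\|_r\le|\La|/100$.

The number $EY^k/k!$ is the coefficient of $s^k$ in $\exp(\sum_{j=2}^kf_js^j)$. Thus, for $0<s\le r$,
\begin{align*}
EY^k\le k!\,s^{-k}\exp\Big(\sum_{j=2}^k|f_j|s^j\Big)\le\Big(\frac ks\Big)^k\exp\Big(\frac{|\La|s^2}{100r}\Big).
\end{align*}
If $k\le r|\La|$, the choice $s=\sqrt{kr/|\La|}$ gives $(EY^k)^{1/k}\le2\sqrt{k|\La|/r}$. If $k>r|\La|$, the same bound follows from $|Y|\le|\La|$. The result follows, since $\eta^\La=-2|\La|^{-1/2}Y$ and $4\sqrt{2000}<180$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
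Let $\La$ be finite and nonempty. Covariances are nonnegative, so $n_{\La,x}(1-n_{\La,x})\le n'_{\La,x}$. By \eqref{eqn:ghs} and continuity, $n_{\La,x}(0)\le1/400$. In particular, $\pi_0^\La(m^\La)\ge\frac12$. On the other hand, $\pi_0^\La(-\sigma)\ge e^{-2\beta|\pa\La|}\pi_0^\La(\sigma)$ for every $\sigma$. Therefore
\begin{align}
\label{eqn:flip}
\pi_0^\La\big(|\eta^\La|\ge\tfrac12|\La|^{1/2}\big)\ge\pi_0^\La(m^\La\le0)\ge\tfrac12e^{-2\beta|\pa\La|}.
\end{align}
Combining this with Theorem~\ref{thm:concentration}, we get
\begin{align*}
\tfrac18|\La|\,e^{-4\beta|\pa\La|/k}\le180^2k\,\la_k(0),
\end{align*}
which proves \eqref{eqn:lower}.

The same comparison of $\sigma$ with $-\sigma$ gives $\frac12e^{-2\beta|\pa\La|}\le n_{\La,x}(0)\le1/400$ for $x\in\La$. Hence $\beta|\pa\La|\ge2$, and the even integer $k=2\lceil\beta|\pa\La|\rceil$ is at most $3\beta|\pa\La|$. Using this $k$ in \eqref{eqn:lower},
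\begin{align*}
\sup_k\la_k(0)\ge\frac{10^{-6}}{3e^2\beta}\,\sup_\La\frac{|\La|}{|\pa\La|}.
\end{align*}
If $J$ is amenable, the right hand side is infinite, so $m$ does not continue analytically through zero.
\end{proof}

\section{Susceptibility and Droplets at Low Temperatures}
\label{sec:low}

\begin{lem}
\label{lem:cover}
Let $\La$ be finite and $t\le0$. Suppose that $A$ can be coupled with a random family $\mathcal K$ of disjoint finite sets that covers $A$, such that
\begin{align*}
P(K_1,\dots,K_l\in\mathcal K)\le u(K_1)\cdots u(K_l)
\end{align*}
for some function $u$ and all distinct $K_1,\dots,K_l$. If $\theta:=\sup_x\sum_{K\ni x}|K|u(K)$ satisfies $8\beta|J|\theta\le1$, then $n'_{\La,x}(t)\le2\theta$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:droplet} and monotonicity in the volume, $P(x\in A,\ y\in A\setminus C_x)\le P(x\in A)P(y\in A)$. Thus $\operatorname{Cov}(1_{x\in A},1_{y\in A})\le P(y\in C_x)$, and $n'_{\La,x}(t)\le E|C_x|$.

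Take $\omega$ independent of $(A,\mathcal K)$. If $y\in C_x$, there are distinct $K_1,\dots,K_l\in\mathcal K$ with $x\in K_1$, $y\in K_l$, and a bond of $\omega$ between each $K_i$ and $K_{i+1}$. The expected number of bonds at a vertex is at most $4\beta|J|$. A union bound gives $E|C_x|\le\sum_{l\ge1}\theta^l(4\beta|J|)^{l-1}\le2\theta$.
\end{proof}

Let $\xi$ be the independent percolation in which $\{x,y\}$ is open with probability $\tanh(\beta J_{xy})$. For finite $\La$ and $t\le0$, $A$ and $\xi$ can be coupled so that the $\xi$-cluster of every $x\in A$ is contained in $\La$. This follows from the Edwards-Sokal coupling and the comparison of the random-cluster measure with percolation, see Chapters 1 and 3 of~\cite{Grimmett}.

We also need two facts about a transitive graph $G$ of superlinear growth. First, the number of minimal sets of $l$ edges separating a given vertex from infinity is at most $\kappa^l$, for some $\kappa<\infty$. Indeed, $p_c(G)<1$ by~\cite{DGRSY}, and this implies the bound by~\cite{EST}. Second, the edge boundary $\pa_GK$ of a finite set satisfies $|K|\le C|\pa_GK|^2$. This holds because the growth is at least quadratic~\cite{Trofimov}, and the isoperimetric inequality of~\cite{CSC} is valid on transitive graphs, see~\cite{LP}.

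\begin{proof}[Proof of Theorem~\ref{thm:low}]
It suffices to verify the hypothesis of Lemma~\ref{lem:cover} with $\theta$ exponentially small in $\beta$, uniformly in $\La$ and $t$. Then $\chi\le8\theta\to0$.

In case (i), we may rescale $\beta$ so that $J\ge1$ on the edges of $G$. Restrict $\xi$ to these edges, and declare open every edge with no endpoint in $\La$. The vertices in finite open clusters form a finite set that contains $A$. Let $\mathcal K$ consist of the connected components in $G$ of this set.

For $K\in\mathcal K$, every edge of $\pa_GK$ is closed and leads to an infinite open cluster. So $\pa_GK$ is a minimal set separating any $x\in K$ from infinity, and together with $x$ it determines $K$. Distinct members of $\mathcal K$ have disjoint edge boundaries. Since $1-\tanh\beta\le2e^{-2\beta}$, we may take $u(K)=(2e^{-2\beta})^{|\pa_GK|}$ for connected $K$ with such a minimal boundary, and $u(K)=0$ otherwise. Then
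\begin{align*}
\theta\le\sum_{l\ge1}Cl^2(2\kappa e^{-2\beta})^l=O(e^{-2\beta}).
\end{align*}

In case (ii), we may assume $c=1$. We use a block construction in the style of~\cite{NS}. The blocks of level $l\ge0$ are the intervals $[iL_l,(i+1)L_l)$, $i\in\Z$, with $L_l:=((l+1)!)^2$. A block of level $l\ge1$ thus has $(l+1)^2$ children. A block of level $0$ is good, and is its own core. A higher block is good if at most one of its children is bad, and the cores of any two good children are joined by an open bond. Its core is then the union of these cores.

A core of level $l$ is connected, and it has at least $L_l\prod_{i\ge2}(1-i^{-2})=L_l/2$ sites. Using $1-\tanh y\le e^{-y}$, the probability $u_l$ that a block of level $l$ is bad satisfies $u_0=0$ and
\begin{align*}
u_l\le(l+1)^4\big[u_{l-1}^2+\exp(-\beta L_{l-1}^2L_l^{-\alpha}/4)\big].
\end{align*}
Since $\alpha<2$, there is $c'>0$ with $L_{l-1}^2L_l^{-\alpha}/4\ge\frac43c'(3/2)^l$ for all $l\ge1$. For large $\beta$, we have $2(l+1)^4\le\exp(\frac13c'\beta(3/2)^l)$ for all $l\ge1$. Induction then gives $u_l\le\exp(-c'\beta(3/2)^l)$.

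A site that lies only in good blocks belongs to all their cores, and hence to an infinite cluster. Almost surely, each site lies in finitely many bad blocks. So the family $\mathcal K$ of maximal bad blocks covers $A$. Disjoint blocks are bad independently, and therefore $\theta\le\sum_{l\ge1}L_lu_l=O(e^{-c'\beta})$.

It remains to check amenability, after which Theorem~\ref{thm:main} applies. In case (ii), let $G$ be the line $\Z$. In both cases, for every $R$ there is $C_R<\infty$ such that
\begin{align*}
|\pa\La|\le C_R|\pa_G\La|+|\La|\sum_{y:\,d_G(x,y)>R}J_{xy},
\end{align*}
where the last sum does not depend on $x$. Hence $J$ is amenable whenever $G$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Take $\beta$ so large that $\chi\le1/200$ and $\sum_{l\geq1}Cl^2(2\kappa e^{-\beta})^l\le1/32$. The lower bound in \eqref{eqn:two} is \eqref{eqn:lower}.

For the upper bound, note that $\Theta$ is finite, because $|K|\le C|\pa K|^2$. Taking unions of $l$ disjoint copies of a set shows that $\Theta(ls)\ge l\Theta(s)$. Hence $\Theta(j/\beta)\le(2j/k)\Theta(k/\beta)$ for $1\le j\le k$. Put $\Gamma:=2e\,\Theta(k/\beta)/k$.

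The bonds of $\omega$ are now edges of $G$. So, in the proof of case (i) above, a nonempty $C_x$ is contained in the member of $\mathcal K$ that contains $x$. Moreover, $|K|^{j-1}\le\Theta(j/\beta)^{j-1}e^{\beta|\pa K|}$. For $1\le j\le k$ and $t\le0$, this gives
\begin{align}
\label{eqn:moments}
\frac{E_{\La,t}|C_x|^j}{j!}\le\frac1{j!}\sum_{K\ni x}|K|^ju(K)\le\frac{\Theta(j/\beta)^{j-1}}{32\,j!}\le\frac{\Gamma^{j-1}}{32}.
\end{align}
By monotone convergence, the same holds for infinite $\La$.

Fix $t_0=-2h<0$. Write $[f]_\rho:=\sum_{j=1}^k|f_j|\rho^j$ and $b(\rho):=\sup_{\La,x}[\psi_{\La,x}]_\rho/\rho$. As before, $b$ is continuous, and $b(0+)\le\chi/2$. Let $r:=\min\{1,1/(4\Gamma)\}$, and suppose that $\rho\le r$ and $b(\rho)\le1$. By \eqref{eqn:chain} and \eqref{eqn:droplet},
\begin{align*}
n_{\La,x}=\sum_{K\ni x}P_{\La,t_0}(C_x=K)\,e^{g_K},\quad g_K(t_0)=0,\quad [g_K]_\rho\le2\rho|K|.
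\end{align*}
As in Lemma~\ref{lem:domination}, the series can be differentiated term by term. Powers of $g_K$ above the $k$-th do not contribute to $[e^{g_K}]_\rho$, so \eqref{eqn:moments} gives
\begin{align*}
[n_{\La,x}]_\rho\le\sum_{j=1}^k(2\rho)^j\frac{\Gamma^{j-1}}{32}\le\frac\rho8,\quad [\psi_{\La,x}]_\rho\le-\log\Big(1-\frac\rho4\Big)\le\frac\rho2 .
\end{align*}
By continuity, these bounds hold for $\rho=r$. Therefore $|m^{(j)}(h)|/j!\le(2/r)^{j-1}$ for $2\le j\le k$, and
\begin{align}
\label{eqn:upper}
\la_k(h)\le2+8\Gamma\le2+\frac{44}k\,\Theta\Big(\frac k\beta\Big)\quad\text{for all }h>0 .
\end{align}
Every derivative of $m$ is thus bounded on $(0,\infty)$, so every derivative has a limit at $0$. This also completes the proof of \eqref{eqn:two}.

If (a) holds, then $\Theta(s)\le C's$ for some $C'<\infty$. By \eqref{eqn:upper}, the radius of convergence of the Taylor series of $m$ at $h$ is bounded below, uniformly in $h>0$. This gives (b). If (b) holds, Theorem~\ref{thm:concentration} bounds the even moments of $\eta^\La$ by $(C''k)^{k/2}$, uniformly in $\La$. Hence $\pi_0^\La(e^{c|\eta^\La|^2})\le2$ for some $c>0$, which gives (c). If (c) holds, then \eqref{eqn:flip} gives $c|\La|/4\le2\beta|\pa\La|+\log4$. Since $|\pa\La|\ge1$, (a) follows.
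\end{proof}

\end{document}
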